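# The Common Flat Theorem for Stochastic Mixed-Integer Programming: Sharp Rates for Set Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two stage stochastic program with fixed recourse, the coefficient vector of a cut can be shared by all scenarios. This paper asks how many shared vectors are needed to convexify all of the subproblems. Fix an integer recourse matrix with $p\ge1$ integer and $q\ge1$ continuous variables. We show that, over all real right hand sides, the normalized extreme cuts lie in finitely many affine subspaces of dimension at most $2^p-1$, however large $q$ may be. Put $k=\min\{q,2^p-p\}$ and $d=k+p-1$. Then $O(\varepsilon^{-d})$ common vectors approximate every nonempty mixed-integer hull to within $\varepsilon$. When the right hand sides have common denominator $D$, $O(D^{kd})$ vectors describe these hulls exactly. The constants depend on the matrix, and for every $p$ and $q$ there is a mixed 0-1 model that attains both exponents. We also characterize the matrices for which one finite list is exact for all real right hand sides. Every other matrix requires $\Omega(1/\varepsilon)$ vectors, but only $\Theta(\log(1/\varepsilon))$ common rows if auxiliary variables are allowed.

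## 1. Introduction

Decomposition methods for stochastic programs owe much of their efficiency to the fact that work done for one scenario can be reused for the others. Consider the problem of minimizing $c^\top x+E[f(x,\tilde\omega)]$ over $x\in X$, where

$$f(x,\omega)=\min\{g^\top y \mid y\in Y(r(\omega)-T(\omega)x)\},\tag{1}$$

$$P(b)=\{y=(u,z)\in\mathbb R^q_+\times\mathbb R^p_+\mid W_uu+W_zz\ge b\},\qquad Y(b)=P(b)\cap(\mathbb R^q\times\mathbb Z^p).\tag{2}$$

We write $n=p+q$ and $Q(b)=\operatorname{conv}Y(b)$, and we assume the following.

A1. The matrix $W=[W_u,W_z]\in\mathbb Z^{m\times n}$ is fixed, and $p,q\ge1$.

A2. Right hand sides are restricted to $\mathcal B=\{b\in\mathbb R^m\mid Y(b)\ne\emptyset\}$.

The Common Cut Coefficients ($C^3$) Theorem of Sen and Higle [2000] shows how a disjunctive cut $\pi^\top y\ge\pi_0$, derived for one $b$, is transferred to every other $b$ by changing $\pi_0$ alone. The strongest possible transfer uses

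$$h(\pi,b)=\inf\{\pi^\top y\mid y\in Y(b)\}.$$

A list $\Pi\subset\mathbb R^n$ of common vectors therefore yields, at best, the relaxations

$$Q_\Pi(b)=\{y\in P(b)\mid \pi^\top y\ge h(\pi,b)\ \ \forall\pi\in\Pi\}.$$

How long must the list be? Section 5 of the October 2000 version of Sen and Higle's paper argues that, for mixed 0-1 recourse, finitely many common cuts recover all of the hulls. This cannot hold in general. For $0<b<1$, the hull of $\{u+z\ge b,\ u\ge0,\ z\in\{0,1\}\}$ has the facet $u+bz\ge b$, whose normal moves with $b$. The question is thus one of rates.

**Definition.** A list $\Pi$ is *$\varepsilon$-accurate* if, for every $b\in\mathcal B$, each point of $Q_\Pi(b)$ lies within $\ell_1$-distance $\varepsilon$ of $Q(b)$. Let $N(\varepsilon)$ be the least size of such a list. For a positive integer $D$, let $N_D$ be the least size of a list with $Q_\Pi(b)=Q(b)$ for all $b\in\mathcal B\cap D^{-1}\mathbb Z^m$. ◇◇

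An $\varepsilon$-accurate list gives linear programs with one common matrix whose values are within $\varepsilon\|g\|_\infty$ of (1), for every cost vector, scenario and first stage decision at which (1) is finite. Throughout the paper,

$$k=\min\{q,\,2^p-p\},\qquad d=k+p-1=\min\{n,\,2^p\}-1.$$

We prove that

$$N(\varepsilon)=O(\varepsilon^{-d})\quad(\varepsilon\to0),\qquad N_D=O(D^{kd})\quad(D\to\infty),\tag{3}$$

and that for every $p$ and $q$ some matrix attains both orders. The exponents stop growing once $q$ reaches $2^p-p$. With two integer variables, for instance, the worst-case orders are $\varepsilon^{-3}$ and $D^6$ for every $q\ge2$.

All implied constants depend on $W$, and they may be very large. The bounds count cuts, not the work required to find them. The lower bounds concern the sets $Q(b)$, not the optimal value for one fixed cost vector.

For pure integer problems a finite list is exact, by results of Wolsey [1981] and of Cook, Gerards, Schrijver and Tardos [1986]. Eisenbrand and Rothvoss [2025] show further that the right hand sides of the cuts can be made affine on residue classes of $b$. Scaling the continuous variables, as in Hildebrand, Oertel and Weismantel [2015], reduces a fixed denominator to the pure case. This shows that $N_D$ is finite, but with an exponent that grows with $n$. Similarly, a net of all directions gives the order $\varepsilon^{-(n-1)}$ for uniformly bounded hulls.

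Recent work on mixed-integer families shares multipliers instead of coefficients. Becu, Dey, Qiu and Xavier [2024] show that finitely many aggregations give the Gomory mixed-integer closure for all right hand sides in a lattice. Kelley, Kazachkov and Ralphs [2025] transfer the certificates of disjunctive cuts between instances. We know of no earlier bound for the full hulls whose exponent is independent of $q$, and of no matching lower bounds.

The paper is arranged as follows. In §2 we collect some known facts. In §3 we prove the structural result behind (3), which we call the Common Flat Theorem. In §4 we obtain the upper bounds, the first by way of a simple cut sharing algorithm, and show that they are sharp. In §5 we determine when a finite list is exact, and we study auxiliary variables.

## 2. Hulls with a Common Matrix

Let $\bar W=[A,B]$ be $W$ with the $n\times n$ identity matrix appended below it, where $A$ contains the columns of $u$. With $\bar b=(b,0)$ we have $P(b)=\{y\mid\bar Wy\ge\bar b\}$. For $b\in\mathcal B$, the set $Q(b)$ is a pointed polyhedron with recession cone $\{y\mid\bar Wy\ge0\}$. This is the theorem of Meyer [1974], whose usual proof uses only the rationality of the matrix.

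Let $\Xi$ be the finite set of primitive integer vectors $\xi=(\xi_u,\xi_z)$ that span the kernel of some row submatrix of $\bar W$ of rank $n-1$. It is symmetric and contains the unit vectors. Put $R=n\max_{\xi\in\Xi}\|\xi\|_1$, and for $\pi\in\mathbb R^n$ put

$$V(\pi)=\operatorname{span}\{\xi\in\Xi\mid \xi_z=0,\ \pi^\top\xi=0\}.$$

The next lemma is the decomposition argument of Cook et al. [1986], in the form that we need.

**Lemma 1.** *Let $y,y'\in Y(b)$.*

*(a) One can write $y'-y=v+\sum_i\nu_i\xi^i$, where $\|v\|_1\le R$, the $\nu_i$ are positive integers, $\xi^i\in\Xi$, and the points $y+v$, $y+\xi^i$ and $y'-\xi^i$ belong to $Y(b)$.*

*(b) If $y$ and $y'$ have the same $z$-component and both minimize $\pi$ over $Y(b)$, then $y'-y\in V(\pi)$.*

**Proof.** Consider the vectors $w$ for which each entry of $\bar Ww$ is zero or has the sign of the corresponding entry of $\bar W(y'-y)$. They form a pointed cone whose extreme rays are spanned by members of $\Xi$. Thus $y'-y=\sum_i\mu_i\xi^i$, with at most $n$ terms from this cone and $\mu_i>0$. The sign conditions give $y+\sum_it_i\xi^i\in P(b)$ whenever $0\le t_i\le\mu_i$.

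For (a), take $\nu_i=\lfloor\mu_i\rfloor$ and omit the zero terms. The remainder $v$ has norm at most $R$, and $v_z$ is integer.

For (b), the identity rows of $\bar W$ force $\xi^i_z=0$. Hence $y+\mu_i\xi^i\in Y(b)$, and so $\pi^\top\xi^i\ge0$. Since $\sum_i\mu_i\pi^\top\xi^i=0$, every term vanishes. ■

**Theorem 2** (Wolsey [1981], Cook et al. [1986]). *For every integer matrix $C$ there is an integer matrix $C'$ such that every nonempty set $\operatorname{conv}\{z\in\mathbb Z^p\mid Cz\ge a\}$, with $a$ integer, equals $\{z\mid C'z\ge a'\}$ for some $a'$.*

Let $Z(b)$ be the set of $z$-components of points of $Y(b)$. Fourier–Motzkin elimination of $u$, followed by rounding, writes $Z(b)$ as $\{z\in\mathbb Z^p\mid Cz\ge a\}$ with $C$ independent of $b$. Consequently there is a finite list $\Pi_Z$, consisting of vectors $(0,\pi_z)$, whose cuts enforce $z\in\operatorname{conv}Z(b)$ for every $b\in\mathcal B$.

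## 3. Foundations: Where Common Cuts Lie

Following Balas [1979], we view cuts as points of a reverse polar. Given a polyhedron $\Gamma\subseteq\mathbb R^n$ that serves as a normalization, let

$$Q^\#(b)=\{(\pi,\pi_0)\mid\pi\in\Gamma,\ \pi_0\le h(\pi,b)\}.$$

This set is a polyhedron. We call $\pi$ an *extreme cut* for $b$ if $(\pi,h(\pi,b))$ is one of its extreme points.

A face of $Q(b)$ may have large dimension and may involve arbitrarily many values of $z$. Nevertheless, all but $2^p-1$ of its dimensions are accounted for by $V(\pi)$.

**Lemma 3.** *Suppose that $h(\pi,b)$ is finite, and let $F$ be the set of minimizers of $\pi$ over $Y(b)$. There are points $y^i=(u^i,z^i)\in F$, $i=0,\dots,t$, with $z^0,\dots,z^t$ distinct modulo 2, such that*

$$F\subseteq\operatorname{aff}\{y^0,\dots,y^t\}+V(\pi).\tag{4}$$

*In particular, $t\le2^p-1$.*

**Proof.** Consider the tuples of points of $F$ whose images in $\mathbb R^n/V(\pi)$ form an affine basis for the affine hull of the image of $F$. Each such tuple satisfies (4). Choose one that minimizes the nonnegative integer $\sum_i\|z^i\|_2^2$. By Lemma 1(b), the $z^i$ are distinct.

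Suppose that $z^i\equiv z^j\pmod 2$, where $i\ne j$ and $\|z^j\|_2\le\|z^i\|_2$. Then $(y^i+y^j)/2$ belongs to $F$, and substituting it for $y^i$ gives another such tuple. Since $z^i\neq z^j$, strict convexity gives $\|(z^i+z^j)/2\|_2^2<\|z^i\|_2^2$. This contradicts the choice of the tuple. ■

For $\pi\in\Gamma$, let $\Phi(\pi)$ be the smallest face of $\Gamma$ containing $\pi$. The *flat* of $\pi$ is the affine subspace

$$\mathcal A(\pi)=\operatorname{aff}\Phi(\pi)\cap V(\pi)^\perp .$$

It contains $\pi$. There are finitely many flats, and they do not depend on $b$.

**Theorem 4 (The Common Flat Theorem).** *Let $\pi$ be an extreme cut for some $b\in\mathcal B$, and let $y^0,\dots,y^t$ be as in Lemma 3. Then $\pi$ is the only point of $\mathcal A(\pi)$ that is orthogonal to $y^1-y^0,\dots,y^t-y^0$. Hence $\dim\mathcal A(\pi)\le t$, and the extreme cuts for all $b\in\mathcal B$ lie in finitely many affine subspaces of dimension at most $2^p-1$.*

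**Proof.** Clearly $\pi$ is such a point. Suppose that $\pi+\delta$ is another. Then $\delta$ is orthogonal to $V(\pi)$ and to each $y^i-y^0$. By (4), $\delta^\top y$ is constant on $\operatorname{conv}F$, which is the face of $Q(b)$ that minimizes $\pi$.

The vertices outside this face are strictly suboptimal for $\pi$, and the extreme rays outside it have positive cost. There are finitely many of each. The face therefore remains optimal for $\pi+\tau\delta$ when $|\tau|$ is small, and

$$h(\pi+\tau\delta,b)=h(\pi,b)+\tau\,\delta^\top y^0 .$$

Moreover $\pi+\tau\delta\in\Gamma$ for small $|\tau|$, because $\pi$ lies in the relative interior of $\Phi(\pi)$. Thus $(\pi,h(\pi,b))$ is the midpoint of a segment in $Q^\#(b)$, a contradiction.

Finally, if $t$ linear equations have a unique solution in an affine space, then that space has dimension at most $t$. ■

**Corollary 5.**

*(a) The continuous parts $\pi_u$ of the facet normals of all full dimensional hulls $Q(b)$ lie in finitely many linear subspaces of dimension at most $2^p-p$.*

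*(b) Fix $g$, a rational matrix $T(\omega)\equiv T$, and a full dimensional rational polytope $X\subset\mathbb R_+^{n_1}$. There are finitely many affine subspaces of $\mathbb R^{n_1}$, of dimension at most $2^p-1$, with the following property. For every $r(\omega)$ such that $f(\cdot,\omega)$ is finite on $X$, they contain the gradients of all full dimensional affine pieces of the convex envelope of $f(\cdot,\omega)$ over $X$.*

**Proof.** For a facet, (4) gives $\dim V(\pi)\ge n-1-t\ge n-2^p$. The orthogonal complement of $V(\pi)$ within $\mathbb R^q$ contains $\pi_u$ and has dimension at most $2^p-p$. This proves (a).

For (b), treat $x$ as additional continuous variables, append the constraints of $X$, and take $\Gamma=\{(\sigma,g)\mid\sigma\in\mathbb R^{n_1}\}$. Then $h$ becomes $\min_{x\in X}\{\sigma^\top x+f(x,\omega)\}$. A full dimensional piece with gradient $-\sigma$ gives an inequality that is tight at $n_1+1$ affinely independent values of $x$. Thus $(\sigma,g)$ is an extreme cut, and Theorem 4 applies. ■

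The pieces in (b) are the facet-defining Lagrangian cuts. Chen and Luedtke [2022] restrict the search for Lagrangian cuts to subspaces of small dimension for computational reasons. When $p$ is small, (b) shows that one finite family of small subspaces loses nothing in any scenario.

## 4. Algorithmic Aspects and the Number of Common Cuts

### 4.1 A Basic Cut Sharing Algorithm

In this subsection $\Gamma=[-1,1]^n$. Given $b$ and a point $\hat y$, the cut generation problem is

$$\max\{\pi_0-\pi^\top\hat y\mid(\pi,\pi_0)\in Q^\#(b)\}.\tag{5}$$

By duality, its value is the $\ell_1$-distance from $\hat y$ to $Q(b)$. Since $Q^\#(b)$ is pointed, this value is attained at an extreme point.

**A Basic Cut Sharing Algorithm**

0. *Initialize.* Let $\varepsilon>0$ be given, and put $\Pi\leftarrow\emptyset$.
1. *Receive a subproblem.* Take any $b\in\mathcal B$ and any $\hat y\in Q_\Pi(b)$. For example, $\hat y$ may solve the current LP relaxation for some scenario and first stage decision.
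2. *Share a cut.* Find an optimal extreme point $(\pi,\pi_0)$ of (5). If its value exceeds $\varepsilon$, add $\pi$ to $\Pi$. Return to Step 1.

We say that $\pi'$ *conforms* to $\pi$ if $(\pi')^\top\xi\ge0$ for every $\xi\in\Xi$ with $\pi^\top\xi\ge0$. Put $\eta=\varepsilon/(R+\varepsilon)$. The next lemma needs no bound on the diameter of $Q(b)$.

**Lemma 6.** *Let $\hat y\in\mathbb R^n$, and suppose that $\pi$ is optimal in (5) with value greater than $\varepsilon$. If $\pi'$ conforms to $\pi$ and $\|\pi'-\pi\|_\infty\le\eta$, then $(\pi')^\top\hat y<h(\pi',b)$.*

**Proof.** Let $\bar y\in Q(b)$ be nearest to $\hat y$, and put $\delta=\|\bar y-\hat y\|_1>\varepsilon$. Then

$$\delta=h(\pi,b)-\pi^\top\hat y\le\pi^\top(\bar y-\hat y)\le\delta .$$

Hence $\pi^\top(\bar y-\hat y)=\delta$, and $\bar y$ is a convex combination of minimizers of $\pi$ over $Y(b)$.

Let $y$ be one of these minimizers, let $y'\in Y(b)$, and decompose $y'-y$ by Lemma 1(a). Optimality of $y$ gives $\pi^\top v\ge0$ and $\pi^\top\xi^i\ge0$. Therefore $(\pi')^\top v\ge-\eta R$ and $(\pi')^\top\xi^i\ge0$, so that $(\pi')^\top y'\ge(\pi')^\top y-\eta R$. Minimizing over $y'$ and averaging over $y$, we obtain

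$$h(\pi',b)-(\pi')^\top\hat y\ \ge\ (\pi')^\top(\bar y-\hat y)-\eta R\ \ge\ \delta-\eta(\delta+R)\ >\ 0.\qquad■$$

**Theorem 7.** *Whatever choices are made in Steps 1 and 2, the algorithm adds at most*

$$3^{\,n+|\Xi|}\,(5+4R/\varepsilon)^d$$

*vectors. In particular, $N(\varepsilon)=O(\varepsilon^{-d})$.*

**Proof.** The *type* of $\pi$ consists of the face $\Phi(\pi)$ and the signs of $\pi^\top\xi$, $\xi\in\Xi$. There are at most $3^{n+|\Xi|}$ types. Vectors of one type conform to each other and have the same flat.

An added vector has $\|\pi\|_\infty=1$, since otherwise scaling would increase the positive value of (5). Its flat thus has dimension at most $n-1$. Together with Theorem 4, this bounds the dimension by $d$.

Suppose that $\pi$ is added at $(b,\hat y)$, and that an earlier vector $\pi'$ has the same type. Since $\hat y$ satisfies the cut of $\pi'$, Lemma 6 gives $\|\pi-\pi'\|_\infty>\eta$. Within their common flat, the $\ell_\infty$-balls of radius $\eta/2$ about the added vectors of one type are therefore disjoint. They all lie in a ball of radius $2+\eta/2$ about any one of these vectors. Comparing volumes, their number is at most $(1+4/\eta)^d=(5+4R/\varepsilon)^d$.

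As long as $\Pi$ is not $\varepsilon$-accurate, some choice in Step 1 causes a vector to be added. This proves the last assertion. ■

The bound involves neither the number of scenarios nor the set $X$. However, evaluating $h(\pi,b)$ requires a mixed-integer program, whereas the $C^3$ Theorem merely reuses stored multipliers. We now show that the inexpensive transfer achieves the same rate for 0-1 problems in which every atom of the disjunction $z\in\{0,1\}^p$ is nonempty.

When $\pi$ is added at $b$, find for each $s\in\{0,1\}^p$ an optimal basis of $\min\{\pi_u^\top u\mid Au\ge\bar b-Bs\}$, and store its multiplier vector $\lambda_s$. At any later right hand side $b'$, use

$$\pi_0(b')=\min_{s\in\{0,1\}^p}\{\pi_z^\top s+\lambda_s^\top(\bar b'-Bs)\}.\tag{6}$$

**Corollary 8.** *Suppose that $Z(b)=\{0,1\}^p$ for all right hand sides considered, and that Step 1 uses (6) in place of $h$. Then the algorithm still adds only $O(\varepsilon^{-d})$ vectors.*

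**Proof.** Include the $2^p$ stored bases in the type. Let $\pi$ be added at $b$, and let an earlier $\pi'$ have the same type. Each of their common bases is primal feasible at $b$ and dual feasible for $\pi'$. Hence the value (6) for $\pi'$ at $b$ equals $h(\pi',b)$, and the proof of Theorem 7 applies. ■

### 4.2 On Exact Convexification

For data of finite precision, we can count the points that occur in each flat.

**Theorem 9.** $N_D=O(D^{kd})$.

**Proof.** Let $b\in\mathcal B\cap D^{-1}\mathbb Z^m$. Let $E$ be the linear space parallel to $\operatorname{aff}Z(b)$, and put $p'=\dim E$. By Lemma 1(a), $E$ is spanned by integer vectors of norm at most $R$, so only finitely many spaces $E$ occur. Take $\Gamma=[-1,1]^q\times E$.

We first show that $\Pi_Z$ and the extreme cuts describe $Q(b)$. Let $\hat y=(\hat u,\hat z)\notin Q(b)$, with $\hat z\in\operatorname{conv}Z(b)$. In a separating inequality we may drop the component of $\pi_z$ orthogonal to $E$ and then scale, so (5) has a positive value for this $\Gamma$. The value is at most $\|\bar u-\hat u\|_1$ for any $(\bar u,\hat z)\in Q(b)$. Also $Q^\#(b)$ is pointed, since the direction of a line in it would have $\delta_u=0$ and $\delta_z\in E\cap E^\perp$. Thus some nonzero extreme cut separates $\hat y$.

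Let $\pi$ be a nonzero extreme cut. Then $\|\pi_u\|_\infty=1$, since otherwise $\pi$ could be scaled both up and down. Its flat therefore has the form $\mathcal A_u\times E$ with $\dim\mathcal A_u\le q-1$. The set $Z(b)$ lies in a translate of a lattice of rank $p'$, so it meets at most $2^{p'}$ classes modulo 2. Theorem 4 now gives $\dim\mathcal A_u+p'\le2^{p'}-1$. As $2^{p'}-p'\le 2^p-p$, the rational subspace $M=\operatorname{span}\mathcal A_u$ and the flat satisfy

$$\dim M\le\dim\mathcal A_u+1\le k,\qquad\dim\mathcal A(\pi)\le d.$$

Take the points $y^i$ of Lemma 3, and replace each $u^i$ by a vertex of $\{u\mid Au\ge\bar b-Bz^i\}$ that minimizes $\pi_u$. By Lemma 1(b), this preserves (4). Now $u^i\in(\Delta D)^{-1}\mathbb Z^q$, where $\Delta$ is the least common multiple of the nonzero subdeterminants of $A$.

Decompose each $y^i-y^0$ by Lemma 1(a). Every resulting piece, whether a remainder or a member of $\Xi$, has norm at most $R$ and lies in $(\Delta D)^{-1}\mathbb Z^q\times\mathbb Z^p$. Each piece has nonnegative inner product with $\pi$, while $\pi^\top(y^i-y^0)=0$. So every piece is orthogonal to $\pi$. By Theorem 4, these orthogonality equations determine $\pi$ within $\mathcal A(\pi)$, and at most $d$ of them suffice.

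On $\mathcal A(\pi)$, the equation given by a piece $v$ depends only on $v_z$ and on the inner products of $v_u$ with a fixed integer basis of $M$. There are $O(1)$ choices for $v_z$ and $O(D)$ choices for each inner product. Hence there are $O(D^k)$ possible equations. Each of the finitely many flats thus contains $O(D^{kd})$ extreme cuts, over all $b$ considered. ■

### 4.3 On the Sharpness of the Exponents

Call $\pi$ a *facet normal* if, for some $b\in\mathcal B$, its minimizers over $Q(b)$ form a set of dimension $n-1$.

**Lemma 10.** *If the facet normals of Euclidean length one form a set of positive $e$-dimensional Hausdorff measure, where $e\ge1$, then $N(\varepsilon)=\Omega(\varepsilon^{-e})$.*

**Proof.** Let $\mathcal N_\rho$ consist of the unit facet normals having a facet that contains an $(n-1)$-dimensional ball of radius $\rho$. By countable subadditivity, some $\mathcal N_\rho$ with $\rho>0$ has positive outer measure.

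Let $\Pi$ be $\varepsilon$-accurate, let $\pi\in\mathcal N_\rho$, and let $\bar y$ be the center of its ball. The point $\bar y-2\varepsilon\pi$ is at distance at least $2\varepsilon$ from $Q(b)$. So it violates a valid inequality whose unit normal $\pi'$ comes from $\Pi$ or from a row of $\bar W$. Let $\theta$ be the angle between $\pi$ and $\pi'$. Validity on the ball gives

$$(\pi')^\top\bar y-2\varepsilon\cos\theta<(\pi')^\top\bar y-\rho\sin\theta .$$

Thus $\theta$ is acute and $\theta<2\varepsilon/\rho$. It follows that $|\Pi|+m+n$ balls of radius $2\varepsilon/\rho$ cover $\mathcal N_\rho$, which requires $\Omega(\varepsilon^{-e})$ balls. ■

**Theorem 11.** *For all $p,q\ge1$ there is a matrix $W$ with entries in $\{0,\pm1\}$ for which $N(\varepsilon)=\Theta(\varepsilon^{-d})$ and $N_D=\Theta(D^{kd})$. The lower bounds use only a bounded set of right hand sides, all with $Z(b)=\{0,1\}^p$.*

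**Proof.** For vectors $\beta_s\in[0,1]^q$, indexed by $s\in\{0,1\}^p$, impose $z\le\mathbf 1$ and

$$u_i+\sum_{j:s_j=0}z_j+\sum_{j:s_j=1}(1-z_j)\ \ge\ \beta_{s,i}\qquad(i=1,\dots,q;\ s\in\{0,1\}^p).$$

At $z=s$ these constraints reduce to $u\ge\beta_s$. The hull is therefore the full dimensional polyhedron

$$\operatorname{conv}\{(\beta_s,s)\mid s\in\{0,1\}^p\}+(\mathbb R^q_+\times\{0\}).$$

Since $k\le2^p-p$, we can choose distinct binary vectors $s^1,\dots,s^{k-1}$, each with at least two ones. Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^q$. Take $\gamma\in[1/3,1/2]$, and take $a^1,\dots,a^p,w^1,\dots,w^{k-1}\in\mathbb R^k$ with $\ell_\infty$-norm at most $\tau=1/(3p+3)$. Put

$$\beta_0=\gamma\mathbf 1,\qquad\beta_{e_j}=\gamma\mathbf 1+a^j,\qquad\beta_{s^l}=\gamma\mathbf 1+\sum_js^l_ja^j+w^l,$$

and put $\beta_s=\mathbf 1$ for all other $s$. All of these vectors lie in $[0,1]^q$.

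Suppose that the $w^l$ are linearly independent and orthogonal to a positive vector $\alpha\in\mathbb R^k$. Then

$$\alpha^\top u-\sum_j(\alpha^\top a^j)z_j\ \ge\ \gamma\,\alpha^\top\mathbf 1\tag{7}$$

is tight at the $k+p$ specified points. It holds at the other points because $\gamma+p\tau\le1$. The face that it defines has the $n-1$ independent directions $(a^j,e_j)$, $(w^l,0)$ and $(e_i,0)$ for $i>k$. Hence (7) defines a facet.

Any positive $\alpha$, together with any sufficiently small coefficients of $z$, can be obtained in this way. The unit normals of (7) thus contain an open piece of a sphere of dimension $k+p-1=d$. Lemma 10 gives $N(\varepsilon)=\Omega(\varepsilon^{-d})$.

For the second bound, let $D$ be large. Put $\gamma=\lfloor D/2\rfloor/D$ and $L=\lfloor\tau D/(3k+1)\rfloor$, and choose

$$Da^j\in\{0,\dots,L-1\}^k,\qquad Dw^l\in3kL(e_l-e_k)+\{0,\dots,L-1\}^k.$$

Considering a coordinate $l$ at which $|\theta_l|$ is largest, we see that

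$$\Big\|\sum_l\theta_lDw^l\Big\|_\infty\ge L\|\theta\|_\infty\qquad\forall\theta\in\mathbb R^{k-1}.\tag{8}$$

So the $w^l$ are independent. Scale their normal $\alpha$ so that an entry of largest absolute value equals 1. Orthogonality gives $3kL|\alpha_l-\alpha_k|\le kL$ for each $l$. Every entry of $\alpha$ is therefore at least $1/3$, and (7) is a facet.

We now use Theorem 1 of Elizalde and Woods [2007]. Suppose that $k-1\ge1$ vectors of $\mathbb Z^k$ are drawn independently and uniformly from boxes of side $L$, whose positions are polynomially bounded in $L$. That theorem states that they form a basis for the integer points of their span with probability tending to $1/(\zeta(2)\cdots\zeta(k))>0$. Retain only the choices with this property. (When $k=1$ there is nothing to discard.) Their number is $\Omega(L^{k(k-1)+kp})=\Omega(D^{kd})$.

For a retained choice, (8) shows that every nonzero vector of $\alpha^\perp\cap\mathbb Z^k$ has $\ell_\infty$-norm at least $L$. If two retained choices give proportional normals in (7), then the differences of their vectors $Dw^l$, and of their vectors $Da^j$, belong to this lattice. These differences have norm less than $L$, so they vanish. The normals are thus pairwise nonproportional, and an exact list must contain multiples of all but $m+n$ of them.

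Theorems 7 and 9 supply the matching upper bounds. ■

## 5. Extensions and Conclusions

We next identify the matrices for which a finite list does suffice. A *circuit* is a nonzero vector $\kappa$ of minimal support with $A^\top\kappa=0$. It is *mixed* if it has entries of both signs. Consider the condition

$$B^\top\kappa=0\quad\text{for every mixed circuit }\kappa.\tag{C}$$

**Theorem 12.** *If (C) holds, then $Q_{\Pi_Z}(b)=Q(b)$ for all $b\in\mathcal B$. If (C) fails, then $N(\varepsilon)=\Omega(1/\varepsilon)$.*

**Proof.** Assume (C), and let $h(\pi,b)$ be finite. By duality, the polyhedron $\{\lambda\ge0\mid A^\top\lambda=\pi_u\}$ is nonempty. Two adjacent vertices of it differ by a circuit. This circuit is mixed, since otherwise one of the two points would not be a vertex. The graph of vertices and bounded edges is connected, so $B^\top\lambda$ takes a single value $\beta$ at all vertices. For every $z$ in the projection of $P(b)$,

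$$\min\{\pi^\top(u,z)\mid(u,z)\in P(b)\}=\max_{\lambda\text{ a vertex}}\lambda^\top\bar b+(\pi_z-\beta)^\top z .$$

This affine function of $z$ is at least $h(\pi,b)$ on $Z(b)$, and hence on $\operatorname{conv}Z(b)$. Every inequality valid for $Q(b)$ is therefore valid for $Q_{\Pi_Z}(b)$.

Now let $\kappa$ be a mixed circuit with $w=B^\top\kappa\ne0$, scaled so that $w$ is a primitive integer vector. Let $J$ be its support and $\kappa^+$ its positive part. We may use an arbitrary vector $\bar b\in\mathbb R^{m+n}$. Indeed, rounding up the lower bounds on $z$ and translating $y$ restores the form (2) without changing any facet normal.

Given $\phi\in(0,1)$, choose $\bar b_J$ with $\kappa^\top\bar b=\phi$. The slacks $\sigma=\bar Wy-\bar b$ satisfy $\kappa^\top\sigma=w^\top z-\phi$. Considering the cases $w^\top z\le0$ and $w^\top z\ge1$ gives the valid inequality

$$(\kappa^+)^\top\sigma\ge(1-\phi)\,w^\top z.\tag{9}$$

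The only dependency among the rows of $A_J$ is $\kappa$, and $w\neq0$. Hence the map $y\mapsto\sigma_J$ is onto $\mathbb R^J$. Consider the $|J|$ affinely independent points $(1-\phi)e_i/\kappa_i$ for $\kappa_i>0$, and $\phi e_i/|\kappa_i|$ for $\kappa_i<0$. Their preimages project onto the hyperplanes $w^\top z=1$ and $w^\top z=0$, respectively. Each preimage is thus affinely spanned by its points with integer $z$, and (9) is tight on it.

It follows that (9) is tight at $n$ affinely independent mixed-integer points that satisfy the rows in $J$. Choose the remaining entries of $\bar b$ small enough to keep these points feasible. Then

$$\big(A^\top\kappa^+,\ B^\top\kappa^+-(1-\phi)w\big)$$

is a facet normal. Minimality of $J$ gives $A^\top\kappa^+\ne0$. As $\phi$ varies, the normalized vectors therefore trace an arc, and Lemma 10 applies with $e=1$. ■

Condition (C) is restrictive. It fails whenever one row of $W$ has both a positive coefficient on a continuous variable and a nonzero coefficient on an integer variable, because that row forms a mixed circuit with the bounds $u\ge0$. For $p=1$, Theorems 7 and 12 settle every matrix: $N(\varepsilon)$ is either bounded or $\Theta(1/\varepsilon)$.

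Fixed recourse is also preserved if we introduce auxiliary continuous variables $t$. Let $N^+(\varepsilon)$ be the least number of rows of a matrix $[G,H]$ with the following property. For every $b\in\mathcal B$ there is a vector $\rho(b)$ such that the set $\{y\mid\exists t:\ Gy+Ht\ge\rho(b)\}$ contains $Q(b)$ and lies within $\ell_1$-distance $\varepsilon$ of it. No restriction is placed on the function $\rho$.

**Theorem 13.** *For every $W$, $N^+(\varepsilon)=O(\log(1/\varepsilon))$. If (C) fails, then $N^+(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

**Proof.** The projection is described by the normals $G^\top\lambda$, where $\lambda$ ranges over the extreme rays of $\{\lambda\ge0\mid H^\top\lambda=0\}$. These rays have distinct supports and do not depend on $b$. Thus $N(\varepsilon)\le2^{N^+(\varepsilon)}$, and Theorem 12 gives the lower bound.

For the upper bound, take $\Gamma=[-1,1]^n$. We first bound the number of extreme cuts for a single $b$. Each vertex of $Q(b)$ minimizes some $\pi$ that is orthogonal to no member of $\Xi$. Suppose that two vertices $y,y'$ have such objectives $\pi,\pi'$ with the same signs on $\Xi$. A term $\xi^i$ in Lemma 1(a) would give $\pi^\top\xi^i>0>(\pi')^\top\xi^i$. So there is no such term, and $\|y-y'\|_1\le R$.

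The vertices consequently have boundedly many $z$-components, and each $z$-component accounts for at most $\binom{m+n}{q}$ vertices. Since the recession cone is fixed, $Q^\#(b)$ has at most $K$ extreme points, for some $K$ independent of $b$.

The vectors conforming to an extreme cut form a polyhedral cone contained in an orthant, and only finitely many such cones occur. Let $\Psi$ be the union of finite generating sets for these cones, scaled to have $\ell_1$-norm one. The recession cone of $Q(b)$ is generated by members of $\Xi$, so $h(\psi,b)$ is finite for each $\psi\in\Psi$.

An extreme cut can be written as $\pi=\sum_\psi\mu_\psi\psi$, using only generators that conform to it, with $0\le\mu_\psi\le n$. Let $\ell=\lceil\log_2(|\Psi|/\eta)\rceil$, and round each $\mu_\psi$ down to a multiple of $2^{-\ell}$. The result is

$$\pi'=\sum_{(\psi,j)\in S}2^j\psi\qquad\text{for some }S\subseteq I=\Psi\times\{-\ell,\dots,\lfloor\log_2n\rfloor\}.$$

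It conforms to $\pi$, and $\|\pi'-\pi\|_\infty\le\eta$. By Lemma 6, the rounded cuts for a given $b$ exclude every point at distance greater than $\varepsilon$ from $Q(b)$.

It remains to encode one rounded cut with a fixed matrix. Put

$$\beta=h(\pi',b)-\sum_{S}2^jh(\psi,b)\ge0 .$$

Let $U_{\psi j}=2^{-j}\beta$ on $S$, and $U_{\psi j}=0$ on $I\setminus S$. Impose

$$0\le t_{\psi j}\le U_{\psi j},\qquad t_{\psi j}\le\psi^\top y-h(\psi,b)\quad\big((\psi,j)\in I\big),\qquad\sum_I2^jt_{\psi j}\ge\beta.\tag{10}$$

System (10) implies $(\pi')^\top y\ge h(\pi',b)$. Conversely, for $y\in Q(b)$, set each $t_{\psi j}$ to the smaller of its two upper bounds. Either one term of the sum equals $\beta$, or the sum equals $(\pi')^\top y-\sum_S2^jh(\psi,b)\ge\beta$. In both cases (10) holds.

The vectors $b$ and $\pi'$ enter (10) only through its right hand sides. Taking $K$ copies, with repetitions if necessary, gives a fixed matrix with $O(\log(1/\varepsilon))$ rows. ■

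In summary, continuous variables destroy the finiteness of common cut coefficients exactly when (C) fails, but the exponent of the loss is bounded in terms of the number of integer variables alone. Two questions remain open. For $p\ge2$ we have determined the worst-case exponent, but not the exponent of each individual matrix. Also, Theorem 7 uses deepest cuts from the full hull, and we do not know whether cuts generated one variable at a time, as in the $D^2$ algorithm, can achieve the same rate.

**Bibliographic Notes.** Taking midpoints within a parity class goes back to Doignon [1973], Bell [1977] and Scarf [1977]. Jörg [2007] uses this device to show that every valid inequality follows from a disjunction with $2^p$ terms. Lemma 3 uses it instead to control the directions of a face. For one binary variable, Corollary 5(a) also follows from the Cayley trick (see Huber, Rambau and Santos [2000]). The solutions of (5) are Fenchel cuts in the sense of Boyd [1994], which Ntaimo [2013] applies to stochastic programs. The packing step in Theorem 7 is the classical argument of Kelley [1960], carried out within a flat. Inequality (9) is the mixed-integer rounding inequality of Nemhauser and Wolsey [1990]. Logarithmic savings from auxiliary variables are familiar from Ben-Tal and Nemirovski [2001].
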